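# A Sharp Threshold for Lookahead Dynamics in Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead can turn an equilibrium that repels gradient descent into one that attracts. The known sufficient conditions assume a structured game or a narrowly clustered spectrum. We determine when stabilization occurs in a game with neither: $n$ players each choose a point on a circle and have independent Gaussian multilinear costs. With high probability this game has $n^{n/2+o(n)}$ strict Nash equilibria. Yet every equilibrium is unstable under every nondegenerate first-order map with scalar coefficients and at most $c\sqrt{n/\log n}$ gradient evaluations, even if the coefficients are tuned to the game. Lookahead attains this barrier up to a constant factor. For each fixed learning rate $\eta$ we find an explicit critical period $k\sim\kappa_c(\eta)\sqrt{n/\log n}$ and, on the exponential scale, the critical synchronization rate $(1+\eta)^{-k}$. For longer periods and smaller rates, we compute the leading exponent of the number of attracting Nash equilibria. Attracting equilibria at which every player plays a worst response have the same exponent. The results concern local stability, not running time.

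## 1 Introduction

Gradient methods are the standard tool for learning in smooth games, although a Nash equilibrium need not attract them. Statistical-physics calculations and simulations suggest that non-convergence is typical when there are many players (Galla & Farmer, 2013; Sanders et al., 2018).

The Lookahead optimizer (Zhang et al., 2019) is a simple remedy that works well in GAN training (Chavdarova et al., 2021). Anonymous explained its effect through eigenvalues: $k$ forward steps rotate them, and one backward step pulls them into the unit disk. Their Theorem 10 stabilizes an equilibrium if its unstable eigenvalues are non-real and their arguments fit in a window of ratio three. They point out that this mechanism may also create attractors that are not Nash, and that its net effect depends on the whole game.

This leaves three questions about games without special structure. Does Lookahead stabilize any equilibrium? Could another first-order method do so with far fewer gradients? Are the stabilized equilibria Nash? We answer them for the Gaussian multilinear game of Section 2.1. The following hold with probability tending to one as the number $n$ of players grows.

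- **A barrier for first-order maps.** Every equilibrium is unstable under every nondegenerate map with scalar coefficients and at most $c\sqrt{n/\log n}$ gradient evaluations (Theorem 5).
- **A sharp threshold for Lookahead.** Fix the learning rate $\eta$ and let $k\sim\kappa\sqrt{n/\log n}$. If $\kappa$ is below an explicit $\kappa_c(\eta)$, every equilibrium is unstable. The same holds if the synchronization rate is exponentially larger than $(1+\eta)^{-k}$ (Theorem 6).
- **The number of attractors.** If $\kappa>\kappa_c$ and the rate is exponentially smaller than $(1+\eta)^{-k}$, Lookahead has $n^{\frac n2(1-\kappa_c^2/\kappa^2+o(1))}$ attracting Nash equilibria. Attracting equilibria where all players maximize their own costs have the same exponent (Theorem 7).

Thus, in this model, Lookahead stabilizes a Nash equilibrium with the fewest gradients per update in its class, up to a constant factor. Its hyperparameters need not depend on the realized game.

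## 2 Preliminaries

Notation is collected in Appendix A, and proofs are in Appendix C.

### 2.1 Random Smooth Games

Player $i\in\{1,\dots,n\}$ chooses an angle $x_i\in\mathbb R$ and pays

$$f_i(x)=\sum_{s\in\{0,1\}^n}\xi_{i,s}\prod_{j=1}^n e_{s_j}(x_j),\qquad e_0=\cos,\quad e_1=\sin,$$

where the $\xi_{i,s}$ are independent $\mathcal N(0,1/n)$ variables. These are the payoff tensors of a random two-action game, with strategies on the unit circle instead of the simplex.

Let $v=(\partial_1f_1,\dots,\partial_nf_n)$. An *equilibrium* is a zero of $v$, counted modulo $2\pi\mathbb Z^n$. Each $f_i$ is a sinusoid in $x_i$. Hence an equilibrium is a strict global Nash equilibrium exactly when the diagonal of $\nabla v$ is positive. If the diagonal is negative, every player globally maximizes its own cost, and we call the equilibrium *anti-Nash*.

The $v_i$ are independent centered Gaussian fields with covariance $R(x-y)/n$, where $R(t)=\prod_j\cos t_j$. So $\nabla v(x)$ is independent of $v(x)$. It has the law of a *real Ginibre matrix* $J$, whose entries are independent $\mathcal N(0,1/n)$ variables.

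### 2.2 First-Order Methods

**Definition 1 ($k$-gradient dynamics).** Given real coefficients $c_{ji}$, set

$$y_0=x,\qquad y_j=x-\sum_{i<j}c_{ji}\,v(y_i)\quad(1\le j\le k),\qquad G(x)=y_k.$$

At an equilibrium, $\nabla G=p(\nabla v)$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. We call $G$ *nondegenerate* if $p\not\equiv1$.

This class contains simultaneous gradient descent, extragradient and explicit Runge–Kutta methods. It also contains cyclic step-size schedules of either sign, restarted momentum methods, and nested Lookahead over any of these. It excludes alternating updates, player-specific step sizes, memory carried between updates, and use of the transposed Jacobian as in Balduzzi et al. (2018).

**Definition 2 (Stability).** An equilibrium is *attracting* for $G$ if the spectral radius of $\nabla G$ there is below one, and *unstable* if it is above one.

Attracting equilibria are locally asymptotically stable. Unstable ones are not Lyapunov stable.

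### 2.3 Lookahead Optimizer

Lookahead over gradient descent, with learning rate $\eta>0$, period $k$ and rate $\alpha\in(0,1]$, is

$$G_{\rm LA}=(1-\alpha)\,\mathrm{id}+\alpha\,(\mathrm{id}-\eta v)^k .$$

It is a nondegenerate $k$-gradient dynamics with $p(z)=1-\alpha+\alpha(1-\eta z)^k$.

### 2.4 Related Work

Beyond the local analysis of Anonymous, Lookahead has been studied on bilinear games (Ha & Kim, 2022), cohypomonotone problems (Pethick et al., 2023) and monotone games (Sanyal et al., 2026). Our games lie outside these settings. Describing a method by a polynomial on the spectrum follows Arjevani et al. (2016) and Azizian et al. (2020).

McLennan (2005) gave a formula for the expected number of Nash equilibria of Gaussian finite games. Closest to our work, Fyodorov & Khoruzhenko (2016) and Ben Arous et al. (2021) counted equilibria of random vector fields. The latter found a phase with exponentially many equilibria on average and typically no stable one. Kivimae (2024) proved concentration of related counts, and Lacroix-A-Chez-Toine et al. (2026) studied typical counts. These works consider stability under the flow itself. Here the stability region belongs to an optimizer and oscillates on a scale that shrinks with $n$.

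The large deviation principle of Ben Arous & Zeitouni (1998) and the hole probabilities of Adhikari & Reddy (2017) concern the scale $n^2$. We need the exact constant at scale $n\log n$. We use the smearing and energy-splitting techniques for Coulomb gases (Sandier & Serfaty, 2015; Chafaï et al., 2018). Lemma 1 is related to the area bounds for positivity sets of harmonic functions by Nazarov et al. (2005).

## 3 The Spectral Cost of Stability

The spectrum of $J$ typically fills the unit disk $D$. Stability requires it to avoid $\{\Re p>1\}$. We first describe this forbidden set, then estimate the probability that it contains no eigenvalue.

### 3.1 General First-Order Dynamics

No choice of coefficients makes the forbidden set too thin.

**Lemma 1 (Forbidden disks).** *There is an absolute constant $c>0$ with the following property. Let $q\not\equiv0$ be a polynomial of degree at most $k$ with $q(0)=0$. Then $D\cap\{\Re q>0\}$ contains $m$ disjoint disks of a common radius $\varrho$, where $\varrho\ge c/k$ and $m\varrho^4\ge c/k^2$.*

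For a nonzero Lipschitz function $\varphi\ge0$ supported in $D$, put

$$Q(\varphi)=\Big(\int\varphi\,dA\Big)^2\Big/\int|\nabla\varphi|^2\,dA .$$

**Lemma 2 (Cost of a hole).** *There is an absolute constant $C$ such that, for all large $n$ and all such $\varphi$,*

$$\mathbb P\big(\operatorname{dist}(\operatorname{spec}J,\operatorname{supp}\varphi)>n^{-1/2}\big)\le\exp\big(-n^2Q(\varphi)/\pi+Cn\log\log n\big).$$

Together, the lemmas make stability cost a factor of about $\exp(-cn^2/k^2)$. This balances the $n^{n/2+o(n)}$ available equilibria when $k$ is of order $\sqrt{n/\log n}$.

### 3.2 Lookahead Dynamics

Put $a=1/\eta$ and use polar coordinates $z=a-re^{i\theta}$, so that $(1-\eta z)^k=(\eta r)^ke^{ik\theta}$. Gradient descent is unstable on $\Omega=\{z\in D:r>a\}$. For very small $\alpha$, Lookahead forbids only about half of $\Omega$, namely the stripes where $\cos k\theta>0$. Their local width is $\pi r/k$. Define

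$$\kappa_c(\eta)^2=\frac{\pi}{12}\int_\Omega|z-1/\eta|^2\,dA(z).\tag{1}$$

For $\eta\ge2$ this equals $\frac{\pi^2}{24}(1+2\eta^{-2}-\eta^{-4})$. As $\eta\to0$, we have $\eta\kappa_c\to\pi/\sqrt{24}$.

Write $u=\sqrt{(\log n)/n}$. Define a region $\mathcal S$ and sets of real $n\times n$ matrices by

$$\begin{aligned}
\mathcal S&=\{z:\ |z|\le1+\sqrt u,\ \text{and either } r<a\text{ or }\cos k\theta\le-1/k\},\\
\mathcal A^\pm&=\{X:\ \operatorname{spec}X\subset\mathcal S,\ \pm\operatorname{tr}X\ge\sqrt n\},\\
\mathcal B&=\{X:\ \Re(1-\eta z)^k\le1\text{ for all }z\in\operatorname{spec}X\}.
\end{aligned}$$

Then $\mathcal A^\pm\subset\mathcal B$. An equilibrium with Jacobian outside $\mathcal B$ is unstable for every $\alpha$.

**Proposition 3 (Exact cost of the stripes).** *Fix $\eta>0$, suppose $ku\to\kappa\in(0,\infty]$, and put $\beta=\kappa_c^2/(2\kappa^2)$. Then*

$$\mathbb P(J\in\mathcal B)\le n^{-\beta n+o(n)},\qquad \mathbb E\big[|\det J|;\,J\in\mathcal A^\pm\big]\ge n^{-\beta n-o(n)}.$$

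The Nash property depends on the diagonal rather than the spectrum. Imposing it costs nothing at this scale.

**Lemma 4 (Sign of the diagonal).** *Let $n$ be large, $\|X\|\le\log n$ and $\operatorname{tr}X\ge\sqrt n$. For Haar-distributed $O\in SO(n)$, the diagonal of $O^\top XO$ is positive with probability at least $\exp(-Cn\log\log n)$.*

## 4 The Limit Points of Lookahead in Random Games

All statements in this section concern the game of Section 2.1.

**Theorem 5 (First-order barrier).** *There is an absolute constant $c_0>0$ such that, with high probability, every equilibrium is unstable for every nondegenerate $k$-gradient dynamics with $k\le c_0\sqrt{n/\log n}$.*

The coefficients may be chosen after seeing both the game and the target equilibrium. The next two theorems locate the transition for Lookahead in both of its hyperparameters.

**Theorem 6 (No stabilization).** *Fix $\eta>0$. In each of the following cases, with high probability, every equilibrium is unstable for $G_{\rm LA}$, simultaneously for all the indicated parameters.*

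*(a) $k\sqrt{(\log n)/n}\to\kappa<\kappa_c(\eta)$, and $\alpha\in(0,1]$ is arbitrary.*

*(b) $\eta'\in(0,\eta)$ is fixed, $k\ge1$ is arbitrary, and $(1+\eta')^{-k}\le\alpha\le1$.*

**Theorem 7 (Number of stabilized equilibria).** *Fix $\eta'>\eta>0$ and suppose $k\sqrt{(\log n)/n}\to\kappa\in(\kappa_c(\eta),\infty]$. With high probability, simultaneously for all $0<\alpha\le(1+\eta')^{-k}$, each of the following sets has*

$$n^{\frac n2\left(1-\kappa_c^2/\kappa^2+o(1)\right)}$$

*elements:*

*(i) the equilibria that are not unstable for $G_{\rm LA}$;*

*(ii) the attracting strict Nash equilibria;*

*(iii) the attracting anti-Nash equilibria.*

So Theorem 5 is tight up to the value of $c_0$. The case $\kappa=\infty$, together with (3) below, shows that the game has $n^{n/2+o(n)}$ strict Nash equilibria and that Lookahead attains this full exponent. Part (iii) confirms the concern of Anonymous about non-Nash attractors in a strong form. Equality of exponents does not determine the ratio of the counts in (ii) and (iii).

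Finally, instability has the usual dynamical consequence, by an argument in the style of Lee et al. (2019).

**Proposition 8 (Non-convergence).** *Almost surely, the following holds for every $k$-gradient dynamics $G$. If all equilibria are unstable for $G$, then the initial points whose iterates converge to an equilibrium form a Lebesgue null set.*

## 5 Conclusion

In Gaussian multilinear games, the maps of Definition 1 need order $\sqrt{n/\log n}$ gradients per update to stabilize any equilibrium, and Lookahead achieves this order. At a fixed learning rate it needs an exponentially small synchronization rate to do so. To leading exponential order, it stabilizes as many anti-Nash equilibria as Nash equilibria.

We have not estimated basins of attraction or convergence times, and we do not treat the critical parameter values. Two further questions remain. Is $\pi/\sqrt{24}$, the limit of $\kappa_c$ as $\eta\to\infty$, the best constant in Theorem 5? What replaces (1) for correlated costs, in particular for zero-sum games?

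## A Notation

| Symbol | Meaning |
|---|---|
| $D_t$, $D$ | The open disks of radius $t$ and $1$ centered at $0\in\mathbb C$ |
| $dA$, $\sigma$ | Area measure, and the uniform probability measure on $D$ |
| $\lVert X\rVert$ | Operator norm |
| $u$ | $\sqrt{(\log n)/n}$ |
| $c$, $C$ | Positive constants independent of $n$, which may change between lines |
| With high probability | With probability tending to one as $n\to\infty$ |

## B Useful Facts

### B.1 Counting Equilibria

Let $Z(V,\mathcal A)$ count the equilibria $x\in V$ with $\nabla v(x)$ in a Borel set $\mathcal A$. The Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) gives

$$\mathbb EZ(V,\mathcal A)=\operatorname{vol}(V)\,(n/2\pi)^{n/2}\,\mathbb E[|\det J|;J\in\mathcal A].\tag{2}$$

The $2n$-th moment of the length of a row of $J$ is $\prod_{j<n}(1+2j/n)\le3^n$. By Hadamard's inequality, $\|\det J\|_{L^{2n}}\le3^{n/2}$. Hölder's inequality then gives

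$$\mathbb EZ([0,2\pi)^n,\mathcal A)\le(6\pi n)^{n/2}\,\mathbb P(J\in\mathcal A)^{1-1/(2n)}.\tag{3}$$

For $V=(0,1)^n$ and $Z=Z(V,\mathcal A)$, the two-point formula is

$$\mathbb EZ(Z-1)=\iint_{V^2}\frac{(n/2\pi)^n}{(1-R(x-y)^2)^{n/2}}\;\mathbb E\big[g(\nabla v(x))\,g(\nabla v(y))\,\big|\,v(x)=v(y)=0\big]\,dx\,dy,\tag{4}$$

where $g(X)=|\det X|\mathbf 1_{\mathcal A}(X)$.

### B.2 Eigenvalues of Real Ginibre Matrices

Consider the event that $\sqrt nJ$ has $\ell$ real eigenvalues and $m$ conjugate pairs, so $\ell+2m=n$. On this event, the real eigenvalues and those in the upper half-plane have joint density

$$\frac{2^m}{C_n\,\ell!\,m!}\prod_{i<j}|\lambda_i-\lambda_j|\prod_i e^{-|\lambda_i|^2/2}\prod_{\Im\lambda_i>0}\omega(\Im\lambda_i)$$

(Lehmann & Sommers, 1991; Edelman, 1997). The first two products run over all $n$ eigenvalues, $C_n=2^{n(n+1)/4}\prod_{j\le n}\Gamma(j/2)$, and $\omega(y)=e^{2y^2}\operatorname{erfc}(\sqrt2y)\asymp(1+y)^{-1}$.

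Stirling's formula gives $\log C_n=\frac{n^2-n}{4}\log n-\frac38n^2+O(n)$. The corresponding density for $J$ is therefore

$$P_{\ell,m}(z)=e^{O(n)}\,\frac{n^{n/2}}{\ell!\,m!}\;e^{-H(z)/2}\prod_{\Im z_i>0}\omega(\sqrt n\,\Im z_i),\tag{5}$$

uniformly in $z,\ell,m$, where

$$H(z)=-\sum_{i\ne j}\log|z_i-z_j|+n\sum_i|z_i|^2-\tfrac34n^2.$$

We also use the standard bound $\mathbb P(\|J\|>2+t)\le e^{-nt^2/2}$.

### B.3 Logarithmic Energy

Write $\mathcal E(\mu)=-\iint\log|z-w|\,d\mu(z)\,d\mu(w)$. Let $\mu$ be a compactly supported signed measure of total mass zero and finite energy, with potential $h=-\log|\cdot|*\mu$. Then

$$\mathcal E(\mu)=\int h\,d\mu=\frac1{2\pi}\int|\nabla h|^2dA,\qquad\Big(\int\varphi\,d\mu\Big)^2\le\frac{\mathcal E(\mu)}{2\pi}\int|\nabla\varphi|^2dA\tag{6}$$

for compactly supported Lipschitz $\varphi$. In particular, $\mathcal E^{1/2}$ is a norm on such measures.

The potential of $\sigma$ is $(1-|z|^2)/2$ on $D$ and $-\log|z|$ outside. Hence a compactly supported probability measure $\nu$ of finite energy satisfies

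$$I(\nu):=\mathcal E(\nu)+\int|z|^2d\nu-\tfrac34=\mathcal E(\nu-\sigma)+2\int\zeta\,d\nu.\tag{7}$$

Here $\zeta=0$ on $D$ and $\zeta=(|z|^2-1)/2-\log|z|$ outside. Note that $\zeta\ge\max(0,|z|^2/4-1/2)$.

## C Proofs

### C.1 Proof of Lemma 1

Let $M(t)=\max_{|z|=t}|q(z)|$ and $N(t)=\log_4(M(t)/M(t/4))$. Schwarz's lemma gives $N(t)\ge1$. Since $M(t)/t^k$ is nonincreasing, $N(t)\le k$.

Take $t=4^{-j}$ with the least $j\ge0$ such that $N(t/4)\ge N(t)/16$. Such a $j$ exists because $N(\cdot)\ge1$. By minimality, $N:=N(t)\le kt^2$. The function $g(z)=q(tz)/M(t)$ satisfies

$$g(0)=0,\qquad\sup_D|g|\le1,\qquad\sup_{D_{1/4}}|g|=4^{-N},\qquad\sup_{D_{1/16}}|g|\le4^{-17N/16}.\tag{8}$$

We claim that there is an absolute $c_1>0$ such that, for every holomorphic $g$ satisfying (8) with $N\ge1$, the set $D\cap\{\Re g>0\}$ contains at least $c_1N^2$ disjoint disks of radius $c_1/N$. Scaling back then proves the lemma, because

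$$\varrho=c_1t/N\ge c_1/k,\qquad m\varrho^4\ge c_1^5t^4/N^2\ge c_1^5/k^2.$$

Suppose the claim fails for pairs $(g_j,N_j)$ with $c_1=1/j$.

**Bounded $N_j$.** If $N_j$ is bounded along a subsequence, Montel's theorem gives a nonconstant limit that vanishes at $0$. By the open mapping theorem, its real part is positive on some closed disk. That single disk contradicts the choice of $g_j$ for large $j$.

**$N_j\to\infty$.** The functions $h_j=N_j^{-1}\log|g_j|$ are nonpositive and subharmonic, and their supremum on $D_{1/4}$ is $-\log4$. By compactness and Hartogs' lemma (Hörmander, 1990, Theorem 4.1.9), a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $h$ with $\sup_{|z|\le1/4}h\ge-\log4$. Also $h\le-\frac{17}{16}\log4$ on $D_{1/16}$. So $h$ is nonconstant on $D_{1/3}$, and $\liminf_j\int_{D_{1/3}}|\nabla h_j|\,dA>0$.

Drop the index $j$ and put $\xi=g'/(Ng)$, so that $|\xi|=|\nabla h_j|$. By (8), Jensen's formula and the Borel–Carathéodory inequality give the standard representation

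$$\frac{g'(z)}{g(z)}=\sum_{w}\frac1{z-w}+O(N)\qquad(z\in D_{1/2}).$$

The sum runs over the $O(N)$ zeros of $g$ in $D_{3/4}$, and the error term is holomorphic. Thus $\xi$ is bounded in $L^{3/2}(D_{1/3})$, while its $L^1$ norm there is bounded below. Hence for some fixed $b\in(0,1)$, we have $b\le|\xi|\le1/b$ on a subset of $D_{1/3}$ of area at least $b$.

From this subset, remove the points within $N^{-2/3}$ of a zero. Then remove those where $\sum_w|z-w|^{-2}>N^{3/2}$. The area removed is $O(N^{-1/3})+O(N^{-1/2}\log N)=o(1)$. Within distance $5/(bN)$ of a remaining point $z$, we have $(g'/g)'=O(N^{3/2})$. Therefore

$$g(z+y/N)=g(z)\exp\big(\xi(z)y+O(N^{-1/2})\big)\qquad(|y|\le5/b).$$

Choose $|y_0|\le\pi/b$ such that $g(z)e^{\xi(z)y_0}$ is positive. For $|y-y_0|\le b$, the argument of $g(z+y/N)$ is at most $1+o(1)<\pi/2$ in absolute value. So $\{\Re g>0\}$ contains a disk of radius $b/N$ lying within distance $5/(bN)$ of $z$.

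A maximal $10/(bN)$-separated set of remaining points has at least $cN^2$ elements, and the corresponding disks are disjoint. This is a contradiction for large $j$. □

### C.2 Proof of Lemma 2

Given eigenvalues $z_1,\dots,z_n$, let $\nu$ be the average of the uniform measures on the circles of radius $n^{-1/2}$ around them. By superharmonicity, the mutual energy of two such circles is at most $-\log|z_i-z_j|$. Each circle has self-energy $\frac12\log n$. Hence

$$H(z)\ge n^2I(\nu)-\tfrac n2\log n-n.$$

On the event in the lemma, $\int\varphi\,d\nu=0$. So (6) gives $\mathcal E(\nu-\sigma)\ge2Q(\varphi)/\pi$. Moreover $n^2\int\zeta\,d\nu\ge n\int\zeta\,d\nu\ge\frac14\sum_i|z_i|^2-\frac n2$. By (7),

$$e^{-H/2}\le e^{n}\,n^{n/4}\,e^{-n^2Q(\varphi)/\pi}\prod_ie^{-|z_i|^2/4}.$$

Insert this into (5) and integrate. Each real eigenvalue contributes at most $C$. Each conjugate pair contributes at most $Cn^{-1/2}\log n$, because of the factor $\omega$. Since $j!\ge n^je^{-n}$ for all $j$, the total power of $n$ is

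$$\tfrac34n-\ell-\tfrac32m=-\ell/4\le0.$$

Summing over $\ell$ bounds the probability by $(C\log n)^ne^{-n^2Q(\varphi)/\pi}$. □

### C.3 Proof of Proposition 3

**Upper bound.** There is nothing to prove if $\kappa=\infty$. Otherwise fix $b\in(0,\pi/2)$ and a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Let $\psi$ be $2\pi$-periodic with $\psi(t)=(b^2-t^2)_+$ on $[-\pi,\pi]$. Put $\varphi=\chi\,r^2\psi(k\theta)$.

We have $k/\sqrt n\to0$. So on the $n^{-1/2}$-neighborhood of $\operatorname{supp}\varphi$, the quantity $\cos k\theta$ is bounded below by a positive constant, while $(\eta r)^k\to\infty$ uniformly. For large $n$, no matrix in $\mathcal B$ has an eigenvalue there.

The means of $\psi$ and $(\psi')^2$ over a period are $2b^3/(3\pi)$ and $4b^3/(3\pi)$. Averaging the fast oscillation gives

$$k^2Q(\varphi)\to\frac{b^3}{3\pi}\cdot\frac{(\int\chi r^2\,dA)^2}{\int\chi^2r^2\,dA}.$$

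As $b\uparrow\pi/2$ and $\chi\uparrow\mathbf 1_\Omega$, this limit tends to $\pi\kappa_c^2/2$. Since $n^2\kappa_c^2/(2k^2)\sim\beta n\log n$, Lemma 2 gives the upper bound.

**Lower bound.** Fix $\delta\in(0,1)$. Constants in $O(\delta)$ will depend only on $\eta$ and $\kappa$. Other constants may also depend on $\delta$.

*Step 1: a measure on $\mathcal S$ with nearly optimal energy.* Put $s=\pm\delta u$, with the sign of $\mathcal A^\pm$, and let $\sigma_s$ be the uniform probability measure on $D+s$. Let $b=\pi/2+\delta$. On $[0,2\pi)$, let $T$ interpolate linearly through

$$\big(0,\tfrac{\pi+\delta}2\big),\qquad(b,b),\qquad(2\pi-b,2\pi-b),\qquad\big(2\pi,\tfrac{3\pi-\delta}2\big),$$

and extend it by $T(t+2\pi)=T(t)+2\pi$. Let $\nu$ be the image of $\sigma_s$ under the map that fixes points with $r<a$ and sends $(r,\theta)$ to $(r,T(k\theta)/k)$ otherwise.

The measure $\nu$ has bounded density and is invariant under conjugation. Points move by $O(1/k)=O(u)$, and $\cos T\le-\sin(\delta/2)$. So $\nu(\mathcal S)=1$ for large $n$.

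Let $W(t)=\operatorname{dist}(t,2\pi\mathbb Z)$ when this distance is at most $b$, and $W(t)=0$ otherwise. On a circle of radius $r$, the points moved across the angle $\theta$ have angular measure at most $W(k\theta)/k$. Let $h$ be the potential of $\nu-\sigma_s$, which is $C^1$. Integrating $\partial_\theta h$ along the displacements gives

$$\mathcal E(\nu-\sigma_s)=\int h\,d(\nu-\sigma_s)\le\frac1{\pi k}\int_{\Omega'}|\nabla h|\;r\,W(k\theta)\,dA,$$

where $\Omega'=\{r\ge a,\ |z|\le1+Cu\}$. The mean of $W^2$ is $b^3/(3\pi)$. By Cauchy–Schwarz and (6),

$$\mathcal E(\nu-\sigma_s)\le\frac2{\pi k^2}\int_{\Omega'}r^2W(k\theta)^2\,dA=\Big(\frac{2b}\pi\Big)^3\frac{\kappa_c^2+o(1)}{k^2}.$$

By (7), $\mathcal E(\sigma_s-\sigma)\le I(\sigma_s)=s^2$. Also, $\nu$ has mass $O(u)$ outside $D$, and $\zeta=O(u^2)$ on its support. Thus

$$\mathcal E(\nu-\sigma)\le(2\beta+O(\delta)+o(1))\,u^2,\qquad\int\zeta\,d\nu=O(u^3).\tag{9}$$

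We also need the mean of $\nu$. The displacement $T(t)-t$ has mean zero over a period. So on each circle, a complete period changes the angular integral of $\Re z$ by $O(k^{-3})$. There are at most $k$ complete periods. There are at most two incomplete ones, each contributing $O(k^{-2})$. Hence

$$\int\Re z\,d\nu=s+O(k^{-2}).\tag{10}$$

*Step 2: sampling a spectrum.* Write $n=2m+\ell$ with $\ell\in\{0,1\}$. Traverse the square $[-2,2]\times[0,4]$ by the Hilbert curve. This curve is $\frac12$-Hölder, and the images of disjoint intervals overlap in null sets. Cut its parameter interval into $m$ pieces whose images $K_1,\dots,K_m$ each have $\nu$-mass $1/(2m)$. Then

$$\sum_j(\operatorname{diam}K_j)^2\le C.\tag{11}$$

Draw $z_j$ from $2m\,\nu|_{K_j}$, independently, and add the conjugates $\bar z_j$. If $\ell=1$, add an independent real point with the uniform law $\tau$ on $(0,\min(1,a))$.

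All these points lie in $\mathcal S$ almost surely. By (10) and (11), their sum is $ns+O(\sqrt n)$ for every outcome. Since $|ns|=\delta\sqrt{n\log n}$, the configuration satisfies the conditions defining $\mathcal A^\pm$ for large $n$.

The mean empirical measure is $\bar\nu=(2m\nu+\ell\tau)/n$. We have $\mathcal E(\bar\nu-\sigma)^{1/2}\le\mathcal E(\nu-\sigma)^{1/2}+O(1/n)$. So (7) and (9) give

$$I(\bar\nu)\le(2\beta+O(\delta)+o(1))\,u^2.$$

*Step 3: Jensen's inequality.* Expand $n^2\mathcal E(\bar\nu)$ as the sum of the mutual energies of the $n$ marginal laws. There are three kinds of terms.

- For two independent points, the term equals $-\mathbb E\log|z_i-z_j|$.
- For a conjugate pair, the term is at least $-\log4$. The true contributions $-\mathbb E\log(2\Im z_j)$ sum to $O(n)$, because $\nu$ has bounded density.
- The diagonal terms sum to at least $-2\sum_j\log\operatorname{diam}K_j$. By (11) and the arithmetic–geometric mean inequality, this is at least $\frac n2\log n-O(n)$.

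Consequently,

$$\mathbb EH\le n^2I(\bar\nu)-\tfrac n2\log n+O(n).$$

The sampling density $q$ is at most $(Cn)^m$. The $m!$ assignments of points to cells are essentially disjoint. So Jensen's inequality gives

$$\mathbb E[|\det J|;J\in\mathcal A^\pm]\ge\exp\,\mathbb E\log\frac{m!\,P_{\ell,m}(z)\prod_i|z_i|}{q(z)}.$$

In (5), the product of the factors $\omega$ is at least $c^nn^{-n/4}$. Also $\mathbb E\sum_i\log|z_i|=O(n)$. The powers of $n$ cancel, and the right side is at least

$$\exp\big(-\tfrac12n^2I(\bar\nu)-O(n)\big)\ge n^{-(\beta+O(\delta)+o(1))n}.$$

Let $n\to\infty$ and then $\delta\to0$. □

### C.4 Proof of Lemma 4

Let $X_0=X-\frac{\operatorname{tr}X}{n}I$ and $Y=O^\top X_0O$. Partition the indices into blocks of sizes between $L$ and $2L$, where $L=\lceil\log^5n\rceil$.

Each entry of $Y$ has mean zero and is $O(\log n)$-Lipschitz in $O$ for the Frobenius norm. The average of the diagonal over a block is $O(L^{-1/2}\log n)$-Lipschitz. A $\Lambda$-Lipschitz function on $SO(n)$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/\Lambda^2}$ (Meckes, 2019, Chapter 5). So with probability at least $1/2$, all entries of $Y$ are at most $n^{-1/2}\log^2n$ in absolute value, and all block averages are at most $\frac14n^{-1/2}$ in absolute value. Fix such a $Y$.

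The diagonal of a block of size $d$ can be made constant by $d-1$ plane rotations, as in Bendel & Mickey (1978). Indeed, choose one diagonal entry above the block average and one below it. A quarter turn in their plane swaps them, so some intermediate angle makes the first equal to the average. Repeat with the remaining entries.

Changing each of these angles by at most $L^{-3}$ changes the resulting diagonal entries by at most

$$2\cdot(2L\cdot L^{-3})\cdot2L\,n^{-1/2}\log^2n\le\tfrac14n^{-1/2}.$$

Now let $U$ be block diagonal and independent of $O$. In a block of size $d$, let it be a product of $d-1$ rotations with independent uniform coordinate planes and angles. With probability at least $(cL^{-5})^n$, all planes agree with those chosen above and all angles are within $L^{-3}$ of theirs.

In that case every diagonal entry of $(OU)^\top X(OU)$ is at least $\operatorname{tr}X/n-\frac12n^{-1/2}>0$. Since $OU$ is Haar distributed, the lemma follows. □

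### C.5 Proof of Theorem 5

It suffices to treat polynomials of degree at most $k=\lfloor c_0/u\rfloor$, with $c_0\le1$. Suppose $p\not\equiv1$, $p(0)=1$, and $p(X)$ has spectral radius at most one. Then $\operatorname{spec}X$ avoids the disks given by Lemma 1 for $q=p-1$. Their radius satisfies $\varrho\ge cu\gg n^{-1/2}$, and their number satisfies $m\le\varrho^{-2}\le Cn/\log n$.

Move their centers to nearest points $w_j$ of the grid $n^{-1/2}\mathbb Z^2$. Let $\varrho'\in(\varrho/4,\varrho/2]$ be a power of two, and set

$$\varphi(z)=\sum_j(\varrho'^2-|z-w_j|^2)_+.$$

For large $n$, the spectrum of $X$ is more than $n^{-1/2}$ away from $\operatorname{supp}\varphi$. Moreover $Q(\varphi)=\pi m\varrho'^4/8\ge c/k^2$.

The grid has $O(n)$ points in $D$ and $m\le Cn/\log n$. So only $e^{O(n)}$ functions $\varphi$ can arise, whatever $p$ is. By Lemma 2, the probability that $J$ admits any such $p$ is at most

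$$\exp\big(-c\,c_0^{-2}\,n\log n+Cn\log\log n\big).$$

For small $c_0$ and large $n$, this is at most $n^{-n}$. By (3), the expected number of equilibria admitting such a $p$ tends to zero. □

### C.6 Proof of Theorem 6

(a) The case $\kappa=0$ follows from Theorem 5. If $0<\kappa<\kappa_c$, then $\beta>1/2$. By Proposition 3 and (3), the expected number of equilibria with Jacobian in $\mathcal B$ tends to zero.

(b) Fix $\eta''\in(\eta',\eta)$ and a disk in $D$, near $-1$, on which $|1-\eta z|\ge1+\eta''$. By Lemma 2, $J$ has no eigenvalue in this disk with probability at most $e^{-cn^2}$. By (3), with high probability the Jacobian of every equilibrium has an eigenvalue $z$ there.

For $k$ larger than a constant $k_0$, we have $\alpha|1-\eta z|^k>2$, and so $|p(z)|>1$. Theorem 5 covers $k\le k_0$. □

### C.7 Proof of Theorem 7

Here $\beta<1/2$. Equilibria in (i) have Jacobian in $\mathcal B$. By Proposition 3, (3) and Markov's inequality, there are at most $n^{(1/2-\beta)n+o(n)}$ of them with high probability. It remains to bound (ii) and (iii) from below. We treat (ii). For (iii), use $\mathcal A^-$ and apply Lemma 4 to $-X$.

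*Step 1: spectra in $\mathcal S$ are attracting.* Let $z\in\mathcal S$ and $w=(1-\eta z)^k$. If $r<a$, then $|w|<1$, so $|1-\alpha+\alpha w|<1$. Otherwise $\Re w\le-|w|/k$. For large $n$ we have $\alpha\le1/2$ and

$$\alpha|w|\le\Big(\frac{1+\eta+o(1)}{1+\eta'}\Big)^k\le\frac1k.$$

Therefore

$$|1-\alpha+\alpha w|^2\le(1-\alpha)^2-\alpha|w|/k+\alpha^2|w|^2\le(1-\alpha)^2<1.$$

*Step 2: the first moment.* By Proposition 3, choose $\epsilon_n\to0$ with $n\epsilon_n\to\infty$ such that

$$\mathbb P(J\in\mathcal A^+)\le n^{-(\beta-\epsilon_n)n},\qquad\mathbb E[|\det J|;J\in\mathcal A^+]\ge n^{-(\beta+\epsilon_n)n}.$$

Define

$$\mathcal A_*=\{X\in\mathcal A^+:\ \|X\|\le\log n,\ |\det X|\ge n^{-3\epsilon_nn}\}.$$

The determinant restriction removes at most $n^{-(\beta+2\epsilon_n)n}$ from the expectation. The norm restriction removes at most $e^{-cn\log^2n}$, by the norm bound in B.2 and Hölder's inequality. Both losses are negligible.

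Let $\mathcal A$ consist of the matrices in $\mathcal A_*$ with positive diagonal, and let $Z=Z((0,1)^n,\mathcal A)$. Every equilibrium counted by $Z$ belongs to (ii), for all admissible $\alpha$. The set $\mathcal A_*$, the determinant and the law of $J$ are invariant under orthogonal conjugation. So Lemma 4 and (2) give

$$\mathbb EZ\ge n^{(1/2-\beta)n-o(n)}.\tag{12}$$

We now estimate (4). Write $t=x-y\in[-1,1]^n$, and note that $0<\cos t_j\le e^{-t_j^2/2}$.

*Step 3: distant pairs.* Suppose $|t|\ge\log n$. Then $R$ and its derivatives of order at most two are bounded by $e^{1-(\log n)^2/2}$. So the covariance matrix of

$$\sqrt n\,\big(v(x),\nabla v(x),v(y),\nabla v(y)\big)$$

differs from the identity by less than any fixed power of $1/n$. Its dimension is polynomial in $n$, and matrices in $\mathcal A$ have norm at most $\log n$. Hence the joint density at $(0,X,0,X')$ is $1+o(1)$ times the product of the two marginal densities, uniformly over $X,X'\in\mathcal A$. These pairs contribute at most $(1+o(1))(\mathbb EZ)^2$ to (4).

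*Step 4: nearby pairs.* Suppose $0<|t|<\log n$, and condition on $v(x)=v(y)=0$. By Gaussian regression, each of $\nabla v(x)$ and $\nabla v(y)$ has the law of $J(I-(1-\gamma)ee^\top)$, where

$$e=\frac{\nabla R(t)}{|\nabla R(t)|},\qquad\gamma^2=\frac{1-R(t)^2-|\nabla R(t)|^2}{1-R(t)^2}.$$

Let $S$ be a sum of independent Bernoulli variables with means $\sin^2t_j$. Then $R^2=\mathbb P(S=0)$ and $|\nabla R|^2=\mathbb P(S=1)$, so $\gamma^2=\mathbb P(S\ge2\mid S\ge1)$. In particular, $\gamma>0$ for almost every $t$. Conditioning on the first success bounds $\gamma^2$ by $\sum_j\sin^2t_j$. Together with $R^2\le e^{-|t|^2}$, this gives

$$\gamma^2\le\min(|t|^2,1),\qquad1-R^2\ge\tfrac12\min(|t|^2,1).\tag{13}$$

With respect to the law of $J$, the conditional law of $\nabla v(x)$ has density

$$\gamma^{-n}\exp\big(-\tfrac n2(\gamma^{-2}-1)|Xe|^2\big).$$

If $\gamma^2\ge1/2$, this is at most $2^{n/2}$. Suppose instead that $\gamma^2<1/2$. Since $\mathcal A_*$ is invariant under conjugation, its conditional probability does not depend on $e$. We may therefore average the density over $e$ in the unit sphere. The density decreases along rays in $e$, so its average over the sphere is at most its average over the unit ball $B^n$. That average is at most

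$$\frac{\gamma^{-n}}{\operatorname{vol}(B^n)}\int_{\mathbb R^n}e^{-n|Xw|^2/(4\gamma^2)}\,dw=\frac{(4\pi/n)^{n/2}}{\operatorname{vol}(B^n)\,|\det X|}\le\frac{C^n}{|\det X|}.$$

In both cases, uniformly in $t$,

$$\mathbb P\big(\nabla v(x)\in\mathcal A_*\mid v(x)=v(y)=0\big)\le C^nn^{3\epsilon_nn}\,\mathbb P(J\in\mathcal A_*)\le n^{-\beta n+o(n)}.$$

Each conditional determinant has $L^{2n}$ norm at most $\gamma3^{n/2}$. By Hölder's inequality, the conditional expectation in (4) is at most $\gamma^2n^{-\beta n+o(n)}$. By (13) and polar coordinates,

$$\int_{t\in[-1,1]^n,\ |t|<\log n}\frac{\gamma^2\,dt}{(1-R^2)^{n/2}}\le C^nn^{-n/2}\Big(\int_0^1\varrho\,d\varrho+(\log n)^n\Big).$$

So nearby pairs contribute at most $n^{(1/2-\beta)n+o(n)}$ to (4). By (12) and $\beta<1/2$, this is $o((\mathbb EZ)^2)$.

Steps 3 and 4, together with $\mathbb EZ\to\infty$, give $\operatorname{Var}Z=o((\mathbb EZ)^2)$. By Chebyshev's inequality, $Z\ge\frac12\mathbb EZ$ with high probability. With (12), this proves the theorem. □

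### C.8 Proof of Proposition 8

By (3), there are almost surely only countably many equilibria in $\mathbb R^n$. Fix one, and write $A=\nabla G$ there. Split $\mathbb R^n=E^u\oplus E^{cs}$ according to whether the eigenvalues of $A$ have modulus above one. By assumption, $E^u\ne0$.

Choose $\epsilon>0$ and norms in which $A$ expands $E^u$ by at least $1+3\epsilon$ and has norm at most $1+\epsilon$ on $E^{cs}$. Give $\mathbb R^n$ the maximum of these two norms. On a small closed ball around the equilibrium, $G-A$ is $\epsilon$-Lipschitz.

Suppose two orbits stay in this ball and their difference $\Delta$ satisfies $|\Delta^u|\ge|\Delta^{cs}|$. This inequality persists, and $|\Delta^u|$ grows by a factor of at least $1+2\epsilon$ at each step. So $\Delta=0$. Thus the closed set of points whose orbits stay in the ball meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

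The map $G$ is analytic and $G-\mathrm{id}$ is periodic. It has degree one on the torus, so $\det\nabla G$ is not identically zero and vanishes only on a null set. Hence preimages of null sets under $G$ are null. Every orbit that converges to an equilibrium eventually enters one of the countably many null sets above. □
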